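# Worst-case accuracy of the structured total least squares estimator in the linear errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shklyar proved that the total least squares (TLS) estimator is consistent under a condition on the smallest eigenvalue $\lambda_m$ of the true Gram matrix alone, and proposed to relax the conditions for the structured (STLS) estimator as well. We find how far this is possible. We consider affine structures with $m$ rows, a bounded linear part and $O(m)$ measurements. The standardized errors form independent blocks of bounded size, with bounded moments of order $2r$, $1\le r\le2$. Let $\rho_m$ be the loss of rank in the constraints. When $\lambda_m\gg m^{1/r}+\rho_m$, the worst-case error of the STLS estimator has exact order $\sqrt{(m^{1/r}+\rho_m)/\lambda_m}$; otherwise consistency can fail. The obstacles occur for Hankel matrices with normal errors and $\lambda_m\asymp m$. In an example with lag $\ell$, the error has exact order $m^{-\ell/(4\ell-1)}$, while ignoring the structure gives $m^{-1/2}$. In an example with two responses, the STLS estimator is inconsistent.

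## 1 Introduction

We consider a functional errors-in-variables model. Nonrandom matrices $A_0$ and $B_0$, of sizes $m\times n$ and $m\times d$, satisfy $A_0X_0=B_0$. Their noisy versions $A$ and $B$ are observed, and $X_0$ is estimated from the overdetermined system
$$AX\approx B.$$
Often one measurement enters several entries of $[A\ B]$, as in the Hankel matrix of a time series. The *structured total least squares* estimator makes the system solvable by the least correction of the measurements themselves [1, 4]. For normal errors it is the maximum likelihood estimator.

Put $\lambda_m=\lambda_{\min}(A_0^\top A_0)$. For independent rows, consistency of the ordinary TLS estimator was studied by Gleser [8], Gallo [7], and Kukush and Van Huffel [13]. Shklyar [17] removed all restrictions on $\lambda_{\max}(A_0^\top A_0)$: with $2r$ moments, $1\le r\le2$, it is enough that $\lambda_m/m^{1/r}\to\infty$. Kukush, Markovsky and Van Huffel [12] proved consistency of the STLS estimator, under additional assumptions, for a class of structures that allows Toeplitz, Hankel, unstructured and error-free blocks. Relaxing the conditions for this estimator is left open in [17, Section 1].

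The present paper settles that question for the structures described in Section 2. The conditions of [17] remain sufficient if the constraints lose only $o(\lambda_m)$ of their rank when $X$ varies. No stationarity, compactness of the parameter set, or bound on the inverse weight matrix is needed. Three lower bounds show where the improvement ends.

- The error bound is attained, up to a constant, for every moment order, eigenvalue and loss of rank.
- For Hankel structures with normal errors and $\lambda_m\asymp m$, the STLS estimator can converge at the rates $m^{-1/3},m^{-2/7},m^{-3/11},\dots$, while the TLS estimator converges at the rate $m^{-1/2}$ on the same data.
- For Hankel structures with two responses, it can be inconsistent although $m^{-1}A_0^\top A_0$ has a nonsingular limit.

These bounds concern the STLS estimator, not all estimators. The closest observation known to us is due to Qiu, Chen and Chen [16], who find that prewhitening dependent errors need not make the TLS estimator more efficient. Here the use of the structure costs a power of $m$.

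The main tool is a covering theorem for the projectors onto the row spaces of a matrix pencil. Its bound does not depend on the size or the conditioning of the matrices.

Section 2 defines the model and the estimator, and Section 3 recalls the known results. The new theorems are stated in Section 4, and their proofs are outlined in Section 5. Sections 6 and 7 contain classical and new tools, respectively. Full proofs are in Section 8.

### Notations

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a random variable or vector, $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The operator $\operatorname{vec}$ stacks the *rows* of a matrix, and $G^\dagger$ is the pseudoinverse of $G$. Symmetric matrices are compared in the Loewner order. We put $X_{\rm ext}=\binom{X}{-I}$ and $X^0_{\rm ext}=\binom{X_0}{-I}$. The sign $\lesssim$ hides a factor that depends only on the fixed parameters of the statement being proved.

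## 2 The model and the estimator

### 2.1 Statistical model

A *structure* is a known affine map $\mathcal S(p)=S_0+\mathcal L(p)$ from $\mathbb R^N$ to $\mathbb R^{m\times(n+d)}$, with linear part $\mathcal L$. We observe $p=p_0+\xi$, where $p_0$ is nonrandom and
$$C_0=\mathcal S(p_0)=[A_0\ B_0],\qquad A_0X_0=B_0,\qquad C=\mathcal S(p)=[A\ B].$$
The quantities $n,d,X_0$, $r\in[1,2]$ and $K\ge1$ are fixed. Everything else may depend on $m$. We assume the following.

**(i)** The vector $\xi$ consists of independent blocks $\xi_j$ of dimension at most $K$, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$.

**(ii)** $\mathbb E\|\xi_j\|^{2r}\le K$ for all $j$.

**(iii)** $N\le Km$, and $\|\mathcal L(v)\|_F\le K\|v\|$ for all $v$.

The model is *nested* if increasing $m$ only appends new blocks of measurements and new rows, the old rows remaining the same functions of the old measurements. Then $\lambda_m$ is nondecreasing.

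**Example 2.1** (dynamic model with lag $\ell\ge1$). Let $p=(u_1,\dots,u_m,y_1,\dots,y_{m+\ell})$, and let the $i$th row of $C$ be
$$(u_i,\ y_i,\dots,y_{i+\ell-1}\mid y_{i+\ell}).$$
Thus $n=\ell+1$, $d=1$, and the output columns form a Hankel matrix. To $X=(x_0,\dots,x_\ell)^\top$ we attach the polynomial $q_X(z)=z^\ell-\sum_{j=1}^{\ell}x_jz^{j-1}$.

### 2.2 Structured total least squares (STLS) estimator

The estimator $\widehat X$ minimizes, over all $X\in\mathbb R^{n\times d}$, the function
$$Q(X)=\min\{\|\Delta\|^2:\ \mathcal S(p-\Delta)X_{\rm ext}=0\},\qquad \min\emptyset=\infty .$$
Assertions about $\widehat X$ refer to all minimizers simultaneously.

For an $(n+d)\times d$ matrix $Z$, define the $md\times N$ matrix $G(Z)$ by $G(Z)v=\operatorname{vec}(\mathcal L(v)Z)$. It is linear in $Z$, and $\|G(Z)\|\le K\|Z\|$. Write $G_X=G(X_{\rm ext})$. The constraint on $\Delta$ reads
$$G_X\Delta=\operatorname{vec}(A_0(X-X_0))+G_X\xi .$$
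Whether it is solvable does not depend on $\xi$. If it is, we call $X$ *feasible*. Then
$$Q(X)=\|\mu_X+P_X\xi\|^2,\qquad P_X=G_X^\dagger G_X,\quad \mu_X=G_X^\dagger\operatorname{vec}(A_0(X-X_0)).\tag{1}$$
The *loss of rank* is
$$\rho_m=\operatorname{rk}G_{X_0}-\min_{X\text{ feasible}}\operatorname{rk}G_X .$$

In Example 2.1 each equation contains a new measurement $y_{i+\ell}$ with coefficient $-1$. Hence $\operatorname{rk}G_X=m$ for all $X$, and $\rho_m=0$.

*Remark 2.1.* The model of [17] has independent error rows with covariance matrix $\Sigma$, where $\operatorname{rk}(\Sigma X^0_{\rm ext})=d$. It fits our setting: write the error rows as $F\xi_i$, where $F$ has full column rank and $FF^\top=\Sigma$. Then $\operatorname{rk}G_X=m\operatorname{rk}(\Sigma X_{\rm ext})$.

Suppose that $\lambda_m>0$, $X$ is feasible and $\Sigma X_{\rm ext}v=0$. Feasibility gives $A_0(X-X_0)v=0$. Hence $Xv=X_0v$, $\Sigma X^0_{\rm ext}v=0$ and $v=0$. Thus $\rho_m=0$ here as well.

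## 3 Known consistency results

**Theorem 3.1** (Shklyar [17], Theorems 3.5 and 3.7). *Consider the model of Remark 2.1, with bounded error moments of order $2r$, $1\le r\le2$. If $\lambda_m/m^{1/r}\to\infty$, the TLS estimator is consistent. If $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$ for some $m_0$, it is strongly consistent.*

Theorem 3.6 of [17] treats $r\ge2$ under the condition $\sum(\sqrt m/\lambda_m)^r<\infty$. By monotonicity of $\lambda_m$, that condition forces $\lambda_m\gtrsim m^{1/2+1/r}$, and so $\sum\lambda_m^{-2}<\infty$. Therefore the range $r\le2$ covers all three theorems.

The proof in [17] bounds the *square* of the error by $O_P(\lambda_m^{-1/2}+m^{1/r}/\lambda_m)$. For $r=2$ and $\lambda_m\asymp m$, this yields the rate $m^{-1/4}$, whereas the classical rate of the TLS estimator is $m^{-1/2}$ [8]. For the STLS estimator, the exponent $1/4$ turns out to be the right one.

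## 4 Bounds for the STLS estimator

### 4.1 The upper bound

**Theorem 4.1.** *Assume (i)–(iii) and $\lambda_m>0$. There is a random variable $W_m\ge0$, with $\mathbb EW_m^r\le c(n,d,r,K)\,m$, such that $Q(X)\le Q(X_0)$ implies*
$$\frac{\|X-X_0\|^2}{1+\|X\|^2}\le K^2\,\frac{12W_m+2\rho_m+4}{\lambda_m}.\tag{2}$$
*Moreover:*

1. *If $\lambda_m/(m^{1/r}+\rho_m)\to\infty$, then $\widehat X$ exists with probability tending to one, and*
$$\|\widehat X-X_0\|=O_P\Big(\sqrt{(m^{1/r}+\rho_m)/\lambda_m}\Big).$$
2. *If the model is nested, $\rho_m=o(\lambda_m)$ and $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$ for some $m_0$, then almost surely $\widehat X$ exists for all large $m$ and $\widehat X\to X_0$.*

### 4.2 The lower bounds

**Theorem 4.2.** *Let $m$ exceed an absolute constant. Let $1\le r\le2$, $\lambda>0$, and let $\rho$ be an integer with $0\le\rho<m$. There is a model satisfying (i)–(iii), with $n=d=1$, $K=3$, $X_0=0$, $\lambda_m=\lambda$ and $\rho_m\le\rho$, in which $\widehat X$ exists and*
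$$\mathbb P\Big(|\widehat X|\ge\tfrac1{400}\min\Big\{1,\sqrt{(m^{1/r}+\rho)/\lambda}\Big\}\Big)\ge\tfrac15 .$$

Thus neither the condition nor the rate in part 1 of Theorem 4.1 can be improved on this class. The extremal models depend on $m$. The next two theorems use fixed Hankel structures and fixed signals.

**Theorem 4.3.** *In Example 2.1, let the errors be independent and standard normal. Put $\delta_m=m^{-\ell/(4\ell-1)}$.*

1. *If $\liminf\lambda_m/m>0$, then $\|\widehat X-X_0\|=O_P(\delta_m)$. The ordinary TLS estimator computed from $C$ has error $O_P(m^{-1/2})$.*
2. *Let the true signals be $u_i^0=(-1)^i$ and $y_i^0=i^{\ell-1}$, so that the true input coefficient is zero and $q_{X_0}(z)=(z-1)^\ell$. Then $\lambda_m\asymp m$, and for every $\epsilon>0$ there is $\eta>0$ such that*
$$\liminf_{m\to\infty}\mathbb P\big(\|\widehat X-X_0\|>\eta\delta_m\big)\ge1-\epsilon .$$

For $\ell=1$ in part 2, we have $m^{-1}A_0^\top A_0\to I_2$, and yet the rate is $m^{-1/3}$. Since $\ell/(4\ell-1)\to1/4$, no rate exponent larger than $1/4$ holds for all Hankel structures.

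**Theorem 4.4.** *Let $p=(u_1,\dots,u_{m+1},y_1,\dots,y_{m+1})$, with independent standard normal errors, and let the $i$th row of $C$ be $(u_i,u_{i+1}\mid y_i,y_{i+1})$. Take*
$$u_i^0=\cos\frac{\pi i}2,\qquad y_i^0=\sin\frac{\pi i}2,\qquad X_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
*Then $m^{-1}A_0^\top A_0\to\frac12I_2$. Nevertheless, almost surely, for all large $m$ no $X$ with $\|X-X_0\|<1$ minimizes $Q$.*

## 5 Sketch of the proofs

By (1),
$$Q(X)=\|\mu_X\|^2+2\mu_X^\top\xi+\xi^\top P_X\xi .$$
The first term is bounded from below through $\lambda_m$. The last term has mean $\operatorname{rk}G_X$, which explains the role of $\rho_m$.

The difficulty is that $P_X$ may vary arbitrarily fast with $X$, so a net in the parameter space is of no use. We cover the projectors themselves by intervals in the Loewner order. This gives a uniform bound of order $m^{1/r}$ for the fluctuations of the last term. Appending one column to $G_X$ turns the middle term into a quantity of the same kind. This is why $\lambda_{\max}(A_0^\top A_0)$ never appears.

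In Theorem 4.3, changing the input coefficient by $\delta$ rotates about $m\delta^{1/\ell}$ directions of the row space through a large angle. The resulting noise $\sqrt{m\delta^{1/\ell}}$ competes with the drift $m\delta^2$, and the two balance at $\delta=\delta_m$. This kind of balance is familiar from Kim and Pollard [11].

## 6 Relevant classical results

**Sign patterns** [15, Theorem 6.2.1]. If $s\ge k\ge2$, then $s$ real polynomials of degree at most $D$ in $k$ variables realize at most $(50Ds/k)^k$ sign patterns in $\{-,0,+\}^s$.

**Hoffmann-Jørgensen inequality** [14, Theorem 6.20]. For independent centered vectors $Y_j$ in a finite-dimensional seminormed space and $q\ge1$,
$$\Big\|\sum Y_j\Big\|_q\le c_q\Big(\mathbb E\Big\|\sum Y_j\Big\|+\big\|\max_j\|Y_j\|\big\|_q\Big).\tag{3}$$
In a Euclidean space, the expectation on the right is at most $(\sum\mathbb E\|Y_j\|^2)^{1/2}$.

**Bennett's bound.** Let $S$ be a sum of independent centered variables, each bounded by $b$ in absolute value. Then
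$$\mathbb Ee^{\theta S}\le\exp\big(b^{-2}e^{|\theta|b}\operatorname{var}S\big).\tag{4}$$

**Bracketing inequality** [18, Lemma 3.4.2]. Let $Y_1,\dots,Y_J$ be i.i.d. Suppose that all $g$ in a class satisfy $\mathbb Eg(Y_1)=0$, $\mathbb Eg(Y_1)^2<\sigma^2$ and $|g|\le t$. Let $\mathcal I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$, where $N_{[\,]}$ is the $L^2$ bracketing number of the class. Then
$$\mathbb E\sup_g\Big|\sum_{i\le J}g(Y_i)\Big|\lesssim\sqrt J\,\mathcal I+t\,\mathcal I^2/\sigma^2.\tag{5}$$

**Normal vectors.** Let $\xi$ be standard normal. For a subset of the unit ball with covering numbers $N(\epsilon)$, Dudley's bound [18, Corollary 2.2.8] gives
$$\mathbb E\sup_a|a^\top\xi|\lesssim\int_0^1\sqrt{1+\log N(\epsilon)}\,d\epsilon .$$
For symmetric $H$ and $q\ge2$, diagonalization and (3) give
$$\|\xi^\top H\xi-\operatorname{tr}H\|_q\le c_q\|H\|_F.\tag{6}$$

## 7 Projectors onto the row spaces of a matrix pencil

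Let $G(x)=x_1G_1+\dots+x_kG_k$, where the $G_j$ are arbitrary real $M\times N$ matrices. Let $P_l(x)$ be the orthogonal projector onto the span of the first $l$ rows of $G(x)$, and put
$$\mathcal P=\{P_l(x):\ x\in\mathbb R^k,\ 0\le l\le M\}.$$
A *bracket* is a set $\{P:R^-\le P\le R^+\}$, where $R^-\le R^+$ are symmetric and $\|R^\pm\|\le3$. Its *width* is $\operatorname{tr}(R^+-R^-)$.

**Theorem 7.1.** *There is $\kappa$, depending only on $k$, such that for every $\epsilon\in(0,1]$ the family $\mathcal P$ is covered by at most $(2/\epsilon)^\kappa$ brackets of width at most $\epsilon(M+N)$.*

*Remark 7.1.* In such a bracket, $\|P-R^-\|_F^2\le6\epsilon(M+N)$. So $\mathcal P$ contains a Frobenius net of radius $5\sqrt{\epsilon(M+N)}$ with at most $(2/\epsilon)^\kappa$ points.

**Theorem 7.2.** *If $\xi\in\mathbb R^N$ satisfies (i) and (ii), with $1\le r\le 2$, then*
$$\mathbb E\sup_{P\in\mathcal P}|\xi^\top P\xi-\operatorname{tr}P|^r\le c(k,r,K)\,(M+N).$$

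Theorem 7.1 is a matrix counterpart of cuttings of arrangements [3] and of Haussler's packing bound [10]. Its proof selects an inner product by nearly minimizing a ratio of determinants. That device comes from radial isotropic position [2, 6], operator scaling [9] and balanced metrics [5].

## 8 Appendix: Proofs

### Detailed proofs of Theorems 4.1–4.4

### 8.1 Proof of Theorem 4.1

Append an independent random sign to $\xi$. Apply Theorem 7.2 to this vector and to the pencil
$$[\,G(Z),\ \operatorname{vec}(C_0Z')\,]$$
in the $2(n+d)d$ variables $(Z,Z')$. Let $W_m$ be the resulting supremum. Then $\mathbb EW_m^r\lesssim m$. Taking $Z'=0$ gives
$$|\xi^\top P_X\xi-\operatorname{rk}G_X|\le W_m.\tag{7}$$

Let $X$ be feasible, with $\mu=\mu_X\ne0$, and put $e_X=\mu/\|\mu\|$. Take $Z=X_{\rm ext}$ and $Z'=\tau Z$. Since $\operatorname{vec}(C_0X_{\rm ext})=G_X\mu$, the row space consists of the vectors $(v,\tau\mu^\top v)$ with $v=P_Xv$. Its projector is
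$$\begin{pmatrix}P_X-e_Xe_X^\top&0\\0&0\end{pmatrix}+\frac1{1+\tau^2\|\mu\|^2}\binom{e_X}{\tau\|\mu\|}\binom{e_X}{\tau\|\mu\|}^{\!\top}.\tag{8}$$
Letting $\tau\to\infty$, we obtain
$$|\xi^\top P_X\xi-(e_X^\top\xi)^2+1-\operatorname{rk}G_X|\le W_m.$$
Put $e_X=0$ if $\mu_X=0$. Together with (7), the last inequality gives
$$V_m:=\sup_{X\text{ feasible}}(e_X^\top\xi)^2\le2W_m+1.\tag{9}$$

By (1), every feasible $X$ satisfies
$$\tfrac12\|\mu_X\|^2-2V_m\le Q(X)-\xi^\top P_X\xi\le2\|\mu_X\|^2+V_m.\tag{10}$$
If $Q(X)\le Q(X_0)=\xi^\top P_{X_0}\xi$, then (7), (9) and (10) give $\|\mu_X\|^2\le12W_m+2\rho_m+4$. On the other hand,
$$\lambda_m\|X-X_0\|^2\le\|G_X\mu_X\|^2\le K^2(1+\|X\|^2)\|\mu_X\|^2.\tag{11}$$
This proves (2).

Denote the right-hand side of (2) by $\epsilon_m$. If $\epsilon_m\le1/4$, then
$$\|X-X_0\|^2\le2\epsilon_m(1+2\|X_0\|^2)\quad\text{whenever }Q(X)\le Q(X_0).$$
The function $Q$ is lower semicontinuous, because the constraint is closed in $(X,\Delta)$ and bounded sequences of corrections have convergent subsequences. Hence its minimum is attained when $\epsilon_m\le1/4$. Part 1 follows by Markov's inequality.

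In a nested model, use the same appended sign for all $m$. The pencil for a smaller sample consists of the first rows of the pencil for a larger one, up to zero columns. So $W_m$ is nondecreasing. By Cauchy's condensation test, summing over large $j$,
$$\sum_j\mathbb E\big(W_{2^{j+1}}/\lambda_{2^j}\big)^r\lesssim\sum_j2^j\lambda_{2^j}^{-r}<\infty .$$
Thus $W_m/\lambda_m\to0$ almost surely, and part 2 follows. ∎

### 8.2 Proof of Theorem 4.2

Put $t=m^{1/r}$ and $\delta=\frac14\min\{1,\sqrt{(t+\rho)/\lambda}\}$. In both cases below, all true measurements are zero and all errors are independent. The last row of $C$ is $(\sqrt\lambda\mid p_m)$, where $\xi_m$ is a random sign. Hence $X_0=0$ and $\lambda_m=\lambda$.

*Case $\rho>t$.* Let the first $\rho$ rows be $(p_i\mid\delta p_i)$, with random signs as errors, and let the other rows before the last be zero. Then $\rho_m=\rho$ and
$$Q(X)=(\sqrt\lambda X-\xi_m)^2+\rho\,\mathbf 1\{X\ne\delta\}.$$
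For large $m$, we have $Q(\delta)\le(\sqrt{\rho/8}+1)^2<\rho$. So $\widehat X=\delta$.

*Case $\rho\le t$.* For $i<m$, let the $i$th row be $(p_i\mid\delta p_i')$. Then $\rho_m=0$. Let $\xi_i$ be a random sign, and let $\xi_i'$ be symmetric, with
$$\xi_i'^2=1-\frac t{2m}+tI_i,\qquad I_i\sim\text{Bernoulli}\Big(\frac1{2m}\Big).$$
Then $\mathbb E\xi_i'^2=1$ and $\mathbb E|\xi_i'|^{2r}\le1+(2t)^r/(2m)\le3$.

With $S_1=\sum_{i<m}(\xi_i'^2-1)$ and $S_2=\sum_{i<m}\xi_i\xi_i'$,
$$Q(X)-Q(0)=\lambda X^2-2\sqrt\lambda X\xi_m-\frac{X^2S_1+2\delta XS_2}{X^2+\delta^2}.$$
This function is continuous and tends to infinity with $|X|$, so it attains its minimum.

The probability that exactly one $I_i$ equals 1 tends to $\frac12e^{-1/2}>0.3$, and then $t/2\le S_1\le t$. Also $\mathbb P(|S_2|>4t)\le1/16$. Thus, for large $m$, the relations $t/2\le S_1\le t$ and $|S_2|\le4t$ hold with probability at least $1/5$.

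On this event, the average of $Q(\pm\delta)-Q(0)$ equals $\lambda\delta^2-S_1/2\le-t/8$. For $|X|\le\delta/100$ and large $m$,
$$Q(X)-Q(0)\ge-1-10^{-4}t-0.08\,t>-t/8 .$$
Therefore $|\widehat X|>\delta/100$. ∎

### 8.3 Proof of Theorem 4.3

Put
$$\omega_m=m\delta_m^2=\sqrt m\,\delta_m^{1/(2\ell)}\ge m^{1/3},\qquad Y(X)=\xi^\top(P_X-P_{X_0})\xi .$$

**1. The cross term.** For $\tau=1/\|\mu_X\|$, the last column of (8) is $\frac12(e_X,1)$. By Remark 7.1, the vectors $e_X$ have covering numbers at most $(\mathrm{const}\cdot m/\epsilon^2)^\kappa$. Dudley's bound yields
$$V_m=O_P(\log m)=o_P(\omega_m).\tag{12}$$

**2. Singular values.** We have $G_X=[x_0I,\,-T_X]$, where $T_X^\top$ represents multiplication by $q_X$ on polynomials of degree less than $m$. In this proof, singular values $s_j$ are listed in ascending order.

Multiplication by $z-\zeta$ on polynomials of degree less than $m'$ has a tridiagonal Toeplitz Gram matrix. Its eigenvalues are
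$$1+|\zeta|^2-2|\zeta|\cos\frac{\pi i}{m'+1}\ \ge\ \sin^2\frac{\pi i}{2(m'+1)}\ \ge\ \Big(\frac i{m'+1}\Big)^2,\qquad 1\le i\le m'.$$
Factor $q_X$ over $\mathbb C$. Each of the $\ell$ factors of $T_X^\top$ is bounded below by $i/(m+\ell)$ on a subspace of codimension $i-1$. So their product is bounded below by $(i/(m+\ell))^\ell$ on a subspace of codimension at most $\ell(i-1)$. Taking $i=\lceil j/\ell\rceil$ gives, uniformly in $X$,
$$s_j(G_X)\ge s_j(T_X)\gtrsim(j/m)^\ell.\tag{13}$$

**3. The modulus of continuity.** Let $v_j=G_X^\top w_j/s_j(G_X)$ be the right singular vectors of $G_X$, where $\|w_j\|=1$. The vector $G_{X'}^\top w_j$ lies in the range of $P_{X'}$. Therefore
$$\|(I-P_{X'})v_j\|\le\min\{1,\ K\|X-X'\|/s_j(G_X)\}.$$
Both projectors have rank $m$, so
$$\|P_X-P_{X'}\|_F^2=2\sum_j\|(I-P_{X'})v_j\|^2\lesssim\int_0^\infty\min\Big\{1,\|X-X'\|^2\Big(\frac mt\Big)^{2\ell}\Big\}dt\lesssim m\|X-X'\|^{1/\ell}.$$

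Apply (6) with $q>2\ell n$ to the increments of the continuous process $Y$. Chaining over dyadic nets of a ball gives
$$\mathbb E\sup_{\|X-X_0\|\le a\delta_m}|Y(X)|\lesssim\sum_{i\ge0}2^{in/q}\sqrt m\,(2^{-i}a\delta_m)^{1/(2\ell)}\lesssim a^{1/(2\ell)}\omega_m\qquad(a>0).\tag{14}$$

**4. Proof of part 1.** By Theorem 4.1 and (12), with probability tending to one, $\widehat X$ exists, $\|\widehat X-X_0\|\le1$ and $V_m\le\omega_m$. Suppose also that $2^j\delta_m<\|\widehat X-X_0\|\le2^{j+1}\delta_m$. If $j$ exceeds a constant, (10) and (11) force $|Y(\widehat X)|\gtrsim4^j\omega_m$. By (14), this has probability $\lesssim2^{-3j/2}$. Summation over $j$ proves the STLS rate.

The TLS estimator is obtained from a unit vector $z$ that minimizes $\|Cz\|$. Let $z_0$ be the normalized vector $X^0_{\rm ext}$, and let $w$ be the component of $z$ orthogonal to $z_0$. Put $\widetilde C=C-C_0$ and $H=\widetilde C^\top\widetilde C-mI$, and let $\Pi$ project onto the column space of $C_0$. Second moments give $\|H\|=O_P(\sqrt m)$ and $\|\Pi\widetilde C\|=O_P(1)$.

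The inequality $\|Cz\|^2\le\|Cz_0\|^2$ implies
$$\|C_0w\|^2\le2\|C_0w\|\,\|\Pi\widetilde C\|+2\|H\|\,\|w\|.$$
By eigenvalue interlacing, $\|C_0w\|^2\ge\lambda_m\|w\|^2$. Hence $\|C_0w\|=O_P(1)$ and $\|w\|=O_P(m^{-1/2})$. The last coordinate of $z_0$ is nonzero, so the TLS estimator has this rate.

**5. The design in part 2.** Consider the sequences $(-1)^i,1,i/m,\dots,(i/m)^{\ell-1}$, $i\le m$. Their Gram matrix, divided by $m$, tends to the direct sum of $1$ and a Hilbert matrix, which is positive definite.

The $\ell$ shifts of $i^{\ell-1}$ that occur in $A_0$ form a basis of the polynomials of degree less than $\ell$. Thus $(A_0v)_i=v_0(-1)^i+\sum_{j<\ell}g_ji^j$, where $v\mapsto(v_0,g)$ is a fixed invertible map. For large $m$,
$$\|A_0v\|^2\gtrsim m\Big(v_0^2+\sum_jm^{2j}g_j^2\Big)\gtrsim m\|v\|^2 .$$
The first column of $A_0$ gives $\lambda_m\le m$. So $\lambda_m\asymp m$.

**6. The cost function along a line.** Let $X_\delta$ be $X_0$ with the input coefficient changed to $\delta\in(0,1)$, and put $T=T_{X_0}$. The matrix $T$ maps the alternating sequence to $(-2)^\ell u^0$. Since $\mu_{X_\delta}$ is the shortest solution of $[\delta I,\,-T]\mu=\delta u^0$,
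$$\|\mu_{X_\delta}\|^2\le4^{-\ell}(m+\ell)\delta^2\le m\delta^2/2\qquad(m\ge\ell).\tag{15}$$

Put $s_j=s_j(T)$. The matrix $T$ consists of $m$ rows of a circulant of order $m+\ell$, whose singular values are $|2\sin(\pi i/(m+\ell))|^\ell$. Interlacing gives
$$s_j\le(\pi(j+\ell)/m)^\ell.\tag{16}$$

In the singular bases of $T$,
$$Y(X_\delta)=\sum_{j=1}^m\Big[\frac{(\delta\alpha_j-s_j\beta_j)^2}{\delta^2+s_j^2}-\beta_j^2\Big],$$
where $\alpha_j,\beta_j$ are independent standard normal variables that do not depend on $\delta$. The $j$th term is a quadratic form with eigenvalues $\pm h_j(\delta)$, where $h_j(\delta)=\delta/\sqrt{\delta^2+s_j^2}\le1$. It has mean zero, variance $4h_j^2$, and third absolute moment $\lesssim h_j^2$.

Put $J=m\delta^{1/\ell}$. By (16), $h_j^2\ge1/2$ for $j\le J/\pi-\ell$. Hence, for large $J$,
$$\operatorname{var}Y(X_\delta)\ge J/2.\tag{17}$$
By (13), $h_j(\delta)\lesssim\min\{1,J/j\}$. For $\delta'<\delta$ and $J'=m\delta'^{1/\ell}$, it follows that
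$$|\operatorname{cov}(Y(X_\delta),Y(X_{\delta'}))|\le4\sum_jh_j(\delta)h_j(\delta')\lesssim\int_0^\infty\min\Big\{1,\frac Jt\Big\}\Big(\frac{J'}t\Big)^{3/4}dt\lesssim J^{1/4}J'^{3/4}.$$
So, for large $J'$, the correlation is $\lesssim(\delta'/\delta)^{1/(4\ell)}$ in absolute value.

**7. End of the proof of part 2.** Choose $k$ with $\Phi(1)^k<\epsilon/4$, where $\Phi$ is the standard normal distribution function. Consider the $k$ points $\delta=a\delta_m$ with $a\in\{b,b^2,\dots,b^k\}$, where $0<b\le1/4$. At these points $J=a^{1/\ell}\omega_m^2\to\infty$.

By Lyapunov's theorem, every subsequential limit of the vector of standardized values $Y(X_\delta)$ is normal. It has unit variances and correlations $O(b^{1/(4\ell)})$. Fix $b$ so small that, for any such normal vector, all coordinates are at least $-1$ with probability less than $\epsilon/2$.

Then, with probability at least $1-\epsilon/2-o(1)$, some standardized value is less than $-1$. At that point, (10), (15) and (17) give
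$$Q(X_\delta)-Q(X_0)\le\big(a^2-2^{-1/2}a^{1/(2\ell)}\big)\omega_m+V_m\le-2\gamma\omega_m+V_m,\qquad\gamma=\tfrac14b^{k/(2\ell)}.$$

By (14), there is $\eta>0$ such that, with probability at least $1-\epsilon/2$, we have $|Y|\le\gamma\omega_m$ on the ball $\|X-X_0\|\le\eta\delta_m$. Then (10) gives $Q(X)-Q(X_0)\ge-\gamma\omega_m-2V_m$ on this ball. By (12), $3V_m<\gamma\omega_m$ with probability tending to one. When all three events occur, the ball contains no minimizer. ∎

### 8.4 Proof of Theorem 4.4

The relations $y_i^0=-u^0_{i+1}$ and $y^0_{i+1}=u_i^0$ give $A_0X_0=B_0$. The limit of $m^{-1}A_0^\top A_0$ follows by periodicity.

In the two equations of row $i$, the new measurements $(u_{i+1},y_{i+1})$ have the coefficient matrix $\left(\begin{smallmatrix}X_{21}&0\\X_{22}&-1\end{smallmatrix}\right)$. If $\|X-X_0\|<1$, then $X_{21}\ne0$, and so $\operatorname{rk}G_X=2m$. By (7), (9) and (10), all such $X$ satisfy
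$$Q(X)\ge2m-5W_m-2 .$$
The model is nested, so the argument of Section 8.1 with $r=2$ gives $W_m=o(m)$ almost surely. However, $Q(0)=\sum_{i\le m+1}y_i^2=(3/2+o(1))m$ almost surely. ∎

### Proofs of auxiliary results

### 8.5 Proof of Theorem 7.1

By adding a dummy variable, we may assume that $k\ge2$ and consider only $x\ne0$. Fix an integer $D\ge1$. Put $N'=N+kM$, and in $\mathbb R^{N'}=\mathbb R^N\oplus(\mathbb R^k\otimes\mathbb R^M)$ consider the complementary subspaces
$$V_1(x)=0\oplus(x\otimes\mathbb R^M),\qquad V_2(x)=V_1(x)^\perp .$$
In steps 1–3, $V$ stands for either family.

**1. Polynomial maps with values in $V(x)$.** Give the polynomials the inner product in which monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. Then multiplication by $x_j$ is adjoint to $\partial_j$.

Let $U$ be the space of forms of degree $D$. Its dimension $\nu$ satisfies $k\le\nu\le(D+1)^k$. On $U$ we have $\sum x_j\partial_j=D$ and $\sum\partial_jx_j=D+k$. Identify $U$ with $\mathbb R^\nu$ through an orthonormal basis, and let $e(x)\ne0$ be the vector of values of this basis at $x$. A vector $f\in\mathbb R^\nu\otimes\mathbb R^{N'}$ is then the polynomial map $f(x)=(e(x)^\top\otimes I)f$.

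We claim that there is a matrix $F$ with orthonormal columns, each satisfying $f(x)\in V(x)$ for all $x$, such that
$$\operatorname{tr}F^\top(H\otimes I)F=\gamma\operatorname{tr}H\quad\text{for all }H,\qquad\gamma\ge\dim V-\frac{(k-1)M}D.\tag{18}$$

First let $M=1$ and $N=0$. For $V_1$, take an orthonormal basis of the maps $(x_1g,\dots,x_kg)$, where $g$ is a form of degree $D-1$. For $V_2$, take an orthonormal basis of $\{f\in U^k:\sum x_jf_j=0\}$. The projectors $FF^\top$ on $U^k$ have the blocks
$$\frac{x_i\partial_j}{D+k-1}\qquad\text{and}\qquad\delta_{ij}I-\frac{\partial_ix_j}{D+1},$$
respectively. Their diagonal blocks sum to $\frac D{D+k-1}I$ and $\frac{(k-1)D}{D+1}I$, which gives (18). In general, take the direct sum of $M$ copies, and for $V_2$ add $N$ copies of $U$.

**2. An arbitrary change of coordinates.** Let $L$ be a nonsingular $N'\times N'$ matrix, and let $\Pi(x)$ be the orthogonal projector onto $LV(x)$. For nonsingular $\nu\times\nu$ matrices $T$, put
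$$\Psi(T)=\log\det\big(F^\top(T^\top T\otimes L^\top L)F\big)-\gamma\log\det(T^\top T).$$

This function is bounded below. Indeed, $L^\top L$ dominates a positive multiple of $I$, and for $H>0$,
$$\log\det F^\top(H\otimes I)F\ge\operatorname{tr}F^\top(\log H\otimes I)F=\gamma\log\det H .$$
For the inequality, rotate the columns of $F$ to make $F^\top(H\otimes I)F$ diagonal, and apply Jensen's inequality to each diagonal entry.

Let $\theta>0$, and choose $T$ with $\Psi(T)\le\inf\Psi+\theta^2$. Let the columns of $\widetilde F$ be an orthonormal basis of the column space of $(T\otimes L)F$. For a unit vector $\phi\in\mathbb R^\nu$, put
$$R(\phi)=(\phi^\top\otimes I)\widetilde F\widetilde F^\top(\phi\otimes I).$$
Then $0\le R(\phi)\le I$ and $\|R(\phi)-R(\phi')\|\le2\|\phi-\phi'\|$.

Comparing $T$ with $(I+\theta\phi\phi^\top)^{1/2}T$, we get
$$-\theta^2\le\log\det\big(I+\theta\widetilde F^\top(\phi\phi^\top\otimes I)\widetilde F\big)-\gamma\log(1+\theta)\le\theta\operatorname{tr}R(\phi)-\gamma\log(1+\theta).$$
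Thus $\operatorname{tr}R(\phi)\ge\gamma-\theta(1+\gamma/2)$. If $\theta$ was chosen small enough, then
$$\operatorname{tr}R(\phi)\ge\dim V-kM/D\qquad\text{for every unit vector }\phi.\tag{19}$$

Now put $g(x)=(T^{-1})^\top e(x)$ and $\phi(x)=g(x)/\|g(x)\|$. The matrix $(\phi(x)^\top\otimes I)(T\otimes L)F$ is a multiple of $L(e(x)^\top\otimes I)F$, whose columns lie in $LV(x)$. So the range of $R(\phi(x))$ lies in $LV(x)$. Since $R(\phi(x))\le I$, we conclude that
$$R(\phi(x))\le\Pi(x)\qquad\text{for all }x\ne0.\tag{20}$$

**3. Discretization.** Let $J=\nu D$. Consider the signs of the polynomials
$$g_a,\qquad J^2g_a^2-j^2\|g\|^2\qquad(1\le a\le\nu,\ 1\le j\le J).$$
They determine each coordinate of $\phi(x)$ to within $1/J$, and hence $\phi(x)$ to within $1/D$. By Section 6, there are at most $(2D)^c$ sign patterns, where $c$ depends only on $k$.

Select a point $y$ for each pattern, and put $R_y=R(\phi(y))-\frac2DI$. By (19) and (20), every $x$ with the same pattern satisfies
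$$-2I\le R_y\le\Pi(x),\qquad\operatorname{tr}(\Pi(x)-R_y)\le3N'/D .$$
None of these bounds depends on $L$.

**4. The given pencil.** For $\tau>0$, the row space of $[G(x),\ \tau x^\top\otimes I_M]$ is $LV_1(x)$, where $L$ is the nonsingular map
$$L(v,w_1,\dots,w_k)=\Big(v+\sum G_j^\top w_j,\ \tau w_1,\dots,\tau w_k\Big).$$
The orthogonal complement of this row space is $(L^{-1})^\top V_2(x)$.

Apply step 3 to both families. Subtracting the lower bounds for the second family from $I$ gives upper bounds for the first. So the projectors onto these row spaces are covered by at most $(2D)^{2c}$ brackets of width at most $6N'/D$.

Passing to the upper left $N\times N$ blocks preserves the order and does not increase the width. The corresponding block of the projector is
$$G(x)^\top\big(G(x)G(x)^\top+\tau^2\|x\|^2I\big)^{-1}G(x),$$
which tends to $P_M(x)$ as $\tau\to0$. Choose a sequence $\tau\to0$ along which the finite lists of bracket endpoints converge. For each $x$, some position in the list is used infinitely often. Hence the limit brackets cover all $P_M(x)$.

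**5. Initial segments of rows.** Apply step 4 to the first $l$ rows, for each $l=\lfloor iM/D\rfloor$, $0\le i\le D$. (The case $l=0$ is trivial.) Every $l\in\{0,\dots,M\}$ lies between two such values $l'\le l\le l''$ with $l''-l'\le2M/D$. Moreover,
$$P_{l'}(x)\le P_l(x)\le P_{l''}(x),\qquad\operatorname{tr}\big(P_{l''}(x)-P_{l'}(x)\big)\le l''-l'.$$
Combine a lower endpoint for $P_{l'}(x)$ with an upper endpoint for $P_{l''}(x)$. This gives at most $(D+1)^2(2D)^{4c}$ brackets that cover $\mathcal P$, each of width at most $14k(M+N)/D$. It remains to take $D=\lceil14k/\epsilon\rceil$. ∎

### 8.6 Proof of Theorem 7.2

Append $M$ zero columns to $G$ and $M$ independent signs to $\xi$. Thus we may assume that $N\ge\max(M,2)$. Put $t=N^{1/r}$. We must show that the supremum has $L^r$ norm $\lesssim t$. Vectors and matrices are split into blocks in the same way as $\xi$. The number of blocks $J$ satisfies $N/K\le J\le N$.

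**Lemma 8.1.** *Let $\zeta$ have independent centered blocks, with $\mathbb E\|\zeta_j\|^{2r}\le K'$ and $\mathbb E\|\zeta_j\|^2\le v$. Let $a$ run over at most $N^{K'}$ vectors, with $\|a\|\le\alpha$ and $\max_j\|a_j\|\le\beta$. Then*
$$\big\|\max_a|a^\top\zeta|\big\|_2\le c(K')\big(\beta\sqrt t+\alpha\sqrt v\,N^{1/8}\big).$$

*Proof.* Split each block into its centered parts on the event $\{\|\zeta_j\|^2\le t\}$ and on the complement.

The second parts contribute at most $\beta\sum(Y_j+\mathbb EY_j)$, where $Y_j=\|\zeta_j\|\mathbf 1\{\|\zeta_j\|^2>t\}$. Since $\sum\mathbb EY_j\le K'\sqrt t$ and $\sum\mathbb EY_j^2\le K't$, this has $L^2$ norm $\lesssim\beta\sqrt t$.

The first parts give a sum $S_a$ whose terms are bounded by $b=2\beta\sqrt t+\alpha\sqrt vN^{1/8}$. Its variance is at most $\alpha^2v\le b^2N^{-1/4}$. By (4) with $\theta=\pm(\log N)/(4b)$, we have $\mathbb Ee^{\theta S_a}\le e$. Therefore
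$$\mathbb P\big(\max_a|S_a|>yb\big)\le2eN^{K'-y/4}.$$
Integration in $y$ completes the proof. ∎

**1. Diagonal blocks.** Let
$$W'=\sup_P\Big|\sum_j(\xi_j^\top P_{jj}\xi_j-\operatorname{tr}P_{jj})\Big|.$$
For symmetric $H$, put
$$w_H(j,z)=z^\top H_{jj}z\,\mathbf 1\{\|z\|^2\le t\},\qquad\bar w_H(j)=\mathbb Ew_H(j,\xi_j),$$
and let $g_P=w_P-\bar w_P$. The truncated-off terms contribute at most $2KNt^{1-r}=2Kt$ in expectation, so
$$\mathbb EW'\le\mathbb E\sup_P\Big|\sum_jg_P(j,\xi_j)\Big|+2Kt.$$

Draw $J$ indices independently and uniformly from $\{1,\dots,J\}$. Pair the first occurrence of $j$ with $\xi_j$, and later occurrences with fresh copies of $\xi_j$. The resulting pairs $Y_1,\dots,Y_J$ are i.i.d., and
$$\mathbb E\Big[\sum_ig_P(Y_i)\,\Big|\,\xi\Big]=\big(1-(1-1/J)^J\big)\sum_jg_P(j,\xi_j).$$
The factor is at least $1-1/e$. By Jensen's inequality, it suffices to bound the expected supremum for the i.i.d. sample.

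We have $|g_P|\le t$ and $\mathbb Eg_P(Y_1)^2<\sigma^2:=2Kt^{2-r}$. A matrix bracket from Theorem 7.1 gives the function bracket
$$w_{R^-}-\bar w_{R^+}\le g_P\le w_{R^+}-\bar w_{R^-}.$$
With $H=R^+-R^-$, its squared $L^2$ size is at most
$$4Kt^{2-r}J^{-1}\sum_j\|H_{jj}\|^2\lesssim\sigma^2N^{-1}\operatorname{tr}H\lesssim\epsilon\sigma^2 .$$
Hence $\mathcal I\lesssim\sigma$ in (5), and $\mathbb EW'\lesssim\sqrt N\sigma+t\lesssim t$. Since $\mathbb E\max_j\|\xi_j\|^{2r}\le KN$, inequality (3) gives $\|W'\|_r\lesssim t$.

**2. Decoupling and nets.** Let $W''=\sup_P|\sum_{i\ne j}\xi_i^\top P_{ij}\xi_j|$, and let $\xi'$ be an independent copy of $\xi$. The usual decoupling argument gives
$$\|W''\|_2\le4\big\|\sup_P|\xi^\top P\xi'|\big\|_2 .$$
Indeed, the sum over $i\ne j$ is four times the average, over all sets $S$ of indices, of the sum over $i\in S$, $j\notin S$. For fixed $S$, replacing $\xi_j$ by $\xi_j'$ for $j\notin S$ preserves the law. The result is the conditional expectation of $\xi^\top P\xi'$ given the blocks that it involves. Now apply Jensen's inequality twice.

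By Remark 7.1, there are nets $\mathcal P_i\subset\mathcal P$ of Frobenius radius $\lesssim2^{-i}\sqrt N$ and size at most $2^{\kappa(2i+1)}$. Put $i_*=\lceil\log_2N\rceil$ and $\mathcal P_*=\mathcal P_{i_*}$, so the size of $\mathcal P_*$ is polynomial in $N$. Replacing $\mathcal P$ by $\mathcal P_*$ costs $\lesssim N^{-1/2}\|\xi\|\|\xi'\|$, which has $L^2$ norm $\sqrt N\le t$.

Write $\xi=\eta+\chi$, where $\eta_j$ is the centered version of $\xi_j\mathbf 1\{\|\xi_j\|\le N^{1/8}\}$. Split $\xi'$ in the same way. The blocks of both parts have moments of order $2r$ bounded by $16K$, and
$$\|\eta_j\|\le2N^{1/8},\qquad\mathbb E\eta\eta^\top\le I,\qquad\mathbb E\|\chi_j\|^2\le KN^{-(r-1)/4}.$$
We use the decomposition
$$\xi^\top P\xi'=\chi^\top P\xi'+\chi'^\top P\eta+\eta^\top P\eta'.\tag{21}$$

**3. The first two terms of (21).** Let $\zeta$ be $\xi'$ or $\eta$. Lemma 8.1, applied to the rows of the matrices in $\mathcal P_*$, shows that
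$$\Big\|\max_{P\in\mathcal P_*}\max_j\|(P\zeta)_j\|\Big\|_2\lesssim\sqrt t+N^{1/8}\lesssim\sqrt t .$$
Now condition on $\zeta$. Apply the lemma to $\chi$ or $\chi'$, respectively, with $a=P\zeta$ and $\alpha=\|\zeta\|$. After averaging over $\zeta$, the maximum of either term has $L^2$ norm
$$\lesssim t+N^{1/2+(2-r)/8}\le2t,$$
because $(2-r)/8\le1/r-1/2$.

**4. The last term of (21).** Let $q=16\kappa+8$, and let $H$ be symmetric with $\|H\|\le1$. By (3),
$$\|H\eta'\|_q\lesssim\|H\|_F+N^{1/8},\qquad\big\|\max_j\|(H\eta')_j\|\big\|_q\lesssim N^{1/q+1/8}.$$
Applying (3) once more, conditionally on $\eta'$, gives
$$\|\eta^\top H\eta'\|_q\lesssim\|H\|_F+N^{1/4+1/q}.$$

Link each element of $\mathcal P_i$ to a nearest element of $\mathcal P_{i-1}$. A difference of two orthogonal projectors has norm at most 1, so the last bound applies to every link and to every element of $\mathcal P_0$. Consequently,
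$$\Big\|\max_{P\in\mathcal P_*}|\eta^\top P\eta'|\Big\|_q\lesssim\sum_{i=0}^{i_*}2^{2\kappa i/q}\big(2^{-i}\sqrt N+N^{1/4+1/q}\big)\lesssim\sqrt N+N^{3/8}\log N\lesssim t .$$
Thus $\|W''\|_r\le\|W''\|_2\lesssim t$. Together with step 1, this proves the theorem. ∎

## 9 Conclusion

Under (i)–(iii), the condition $\lambda_m/(m^{1/r}+\rho_m)\to\infty$ guarantees consistency of the STLS estimator, and it cannot be weakened on this class of models. When no rank is lost, it is exactly the condition of [17], and the strong consistency theorems of [17] extend to nested structures.

The accuracy of the ordinary TLS estimator does not extend. With four moments, $\rho_m=0$ and $\lambda_m\asymp m$, the worst-case rate is $m^{-1/4}$. In the dynamic model with lag $\ell$ and normal errors, it is $m^{-\ell/(4\ell-1)}$. With two responses, a Hankel structure can lose enough rank to destroy consistency.

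We have not found the limit distribution of $(\widehat X-X_0)/\delta_m$ in Theorem 4.3, nor the least exponent $\kappa$ in Theorem 7.1.

## References

[1] Aoki, M., Yue, P.C.: On a priori error estimates of some identification methods. IEEE Trans. Autom. Control 15 (1970)

[2] Barthe, F.: On a reverse form of the Brascamp–Lieb inequality. Invent. Math. 134 (1998)

[3] Chazelle, B., Friedman, J.: A deterministic view of random sampling and its use in geometry. Combinatorica 10 (1990)

[4] De Moor, B.: Structured total least squares and $L_2$ approximation problems. Linear Algebra Appl. 188–189 (1993)

[5] Donaldson, S.K.: Scalar curvature and projective embeddings, I. J. Differ. Geom. 59 (2001)

[6] Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65 (2002)

[7] Gallo, P.P.: Consistency of regression estimates when some variables are subject to error. Commun. Stat., Theory Methods 11 (1982)

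[8] Gleser, L.J.: Estimation in a multivariate "errors in variables" regression model: large sample results. Ann. Stat. 9 (1981)

[9] Gurvits, L.: Classical complexity and quantum entanglement. J. Comput. Syst. Sci. 69 (2004)

[10] Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Comb. Theory, Ser. A 69 (1995)

[11] Kim, J., Pollard, D.: Cube root asymptotics. Ann. Stat. 18 (1990)

[12] Kukush, A., Markovsky, I., Van Huffel, S.: Consistency of the structured total least squares estimator in a multivariate errors-in-variables model. J. Stat. Plan. Inference 133 (2005)

[13] Kukush, A., Van Huffel, S.: Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$. Metrika 59 (2004)

[14] Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)

[15] Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)

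[16] Qiu, J., Chen, H., Chen, S.X.: Errors-in-variables regression for dependent data with estimated error covariance matrix: To prewhiten or not? arXiv:2601.01351 (2026)

[17] Shklyar, S.: Consistency of the total least squares estimator in the linear errors-in-variables regression. Mod. Stoch. Theory Appl. 5(3), 247–295 (2018). arXiv:1810.09667

[18] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
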